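\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dv}{\mathrm{div}\,}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}

\begin{document}

\begin{center}
{\Large Optimal confidence intervals under spatial confounding\\ from a bound on the coherence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Spectral adjustments for an unmeasured spatial confounder assume that the confounding bias vanishes at high frequencies. We show that this assumption alone cannot support confidence intervals that are valid and shrink. It can be replaced by an overlap condition, namely that the coherence between treatment and confounder stays away from one. We consider a stationary Gaussian treatment with a Mat\'ern-type spectrum of unknown smoothness $\nu_x$, sampled at about $n$ Poisson locations in a $d$-dimensional cube. Under overlap we construct an interval for a linear effect that is valid for bounded confounders of any roughness, with no scale assumed to be unconfounded. It shrinks if the confounder happens to have smoothness $\nu_z>\nu_x$. If the coherence is also known to be $O(|\omega|^{-\kappa})$ with $0\le\kappa<d/2$, then valid intervals can shrink if and only if $\kappa>\nu_x-\nu_z$. For $\nu_x\ge d/4$ and $\nu_z>d/4$ the optimal length is then of exact order $n^{-(\nu_z-\nu_x+\kappa)/\{2\nu_z+\max(2\kappa,d/2)\}}$, and it is attained without knowing either smoothness. Overlap also gives valid intervals for the average derivative effect when the response is non-Gaussian and the dose--response curve varies arbitrarily over space, subject to a growth bound. These shrink polynomially when the mean response is a smooth function of an exactly measured treatment and of smoother confounders. For Gaussian areal models that are diagonal in the graph Fourier basis we give an explicit finite-sample interval.
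\end{abstract}

\section{Introduction}\label{s:intro}

Environmental studies often estimate the effect of a treatment from a single map, and the main threat to such an analysis is an unmeasured variable with its own spatial pattern. Paciorek (2010) and Keller and Szpiro (2020) argued that the remedy lies in the local variation of the treatment. Guan et al.\ (2023) made this precise in the spectral domain. The regression coefficient at frequency $\omega$ is the causal effect plus a bias $\alpha(\omega)$. The effect is identified if $\alpha(\omega)\to0$, or if the coherence between treatment and confounder is constant and their spectra differ. As Guan et al.\ point out, neither assumption can be checked. Moreover, the first does not say how much bias remains at the scales that the data resolve. In this paper we ask which assumptions on the coherence give a valid confidence interval, and how short that interval can be.

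Subsequent theory has mostly concerned identification and point estimation. Tang et al.\ (2026) treat identification in parametric models, and Gilbert et al.\ (2025) prove consistency when the treatment has unconfounded non-spatial variation. For Gaussian fields in dimension $d$, Datta and Stein (2025) show that local differencing is consistent if the cross-covariance is smoother than the covariance of the treatment and the treatment is less than $d/2$ orders smoother than the confounder. Huang (2026) gives an exact estimability criterion in an operator model, and minimax rates when the spectra and a bound on $|\alpha|$ are known. Intervals are available given unconfounded non-spatial variation (Wiecha et al., 2025), a plurality of exactly unconfounded basis functions (Burman et al., 2025), or a measured benchmark for the remaining bias (Pan, 2026). In related nonparametric problems, a valid interval cannot learn a bound on its own bias from the data (Low, 1997; Armstrong and Koles\'ar, 2018).

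We show that in the spatial problem it can, provided that the coherence is bounded away from one. This overlap condition says that some fixed fraction of the variance of the treatment at each frequency is unrelated to the confounder. The confounder cannot cancel that fraction, so a wrong slope leaves a rough residual. The roughness of the residual is observable, and it bounds the bias. Theorem \ref{t:upper} turns this into an interval that selects its own scale of adjustment. Theorem \ref{t:lower} shows that this interval shrinks whenever any valid interval can, and that its rate is optimal unless the fields are very rough. Theorem \ref{t:areal} treats areal data, and Theorem \ref{t:nonlinear} removes linearity and effect homogeneity. All continuous-space results assume a stationary Gaussian treatment with a Mat\'ern-type spectrum and Poisson sampling. To our knowledge, these are the first shrinking intervals in this setting whose validity requires neither an unconfounded scale nor a model or smoothness condition for the confounder.

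Several ingredients come from elsewhere. Bounding an omitted-variable bias by a ratio of residual standard deviations is the basis of the sensitivity analysis of Cinelli and Hazlett (2020). Woodward et al.\ (2024) split a spatial treatment into confounded and unconfounded parts, although here neither part is observed. Estimating a residual norm to obtain an adaptive confidence set is due to Li (1989) and Robins and van der Vaart (2006). We also use local differencing as in Datta and Stein (2025), split-sample cross-products as in Angrist and Krueger (1995), and the second-order Stein formula of Bellec and Zhang (2021). The principle that a rough input cannot be cancelled by smoother terms is familiar in stochastic analysis (Hairer and Pillai, 2013).

\section{Continuous-space framework}\label{s:frame}

Let $X(s)$ be the treatment at $s\in\calD=[0,1]^d$, and let $\calC$ be the $\sigma$-field generated by all unmeasured spatial variables. Their combined effect on the response is a $\calC$-measurable surface $Z(s)$, which absorbs the intercept. We assume no interference. The mean potential outcome at $s$ under treatment level $x$ is $\beta_xx+Z(s)$, so the mean response surface is
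\begin{equation}\label{e:model}
Y(s)=\beta_xX(s)+Z(s).
\end{equation}
Let $\calF$ be generated by $\calC$ and $X$. Given $\calF$, the locations $s_i$ form a Poisson process with intensity $np(s)$. The density $p$ is unknown and $\calC$-measurable, so it may depend on the confounders. We observe $s_i$ and
\[
X_i=X(s_i)+e_i,\qquad Y_i=Y(s_i)+\varepsilon_i .
\]
The pairs $(e_i,\varepsilon_i)$ are independent marks with mean zero given $\calF$ and the location. They may be non-Gaussian and heteroscedastic. Also $e_i$ may be correlated with $\varepsilon_i$, so it can represent either measurement error or confounded individual-level variation in the treatment.

\subsection{Coherence and overlap}\label{s:overlap}

We assume that $X=H+U$, where $H$ is $\calC$-measurable and $U$ is independent of $\calC$. Both are continuous, centered, stationary Gaussian fields on $\mathbb{R}^d$, with spectral densities $\gamma^2f_x$ and $(1-\gamma^2)f_x$. We call $\gamma(\omega)\in[0,1]$ the coherence. The confounder $Z$ need not be Gaussian, stationary or continuous, and it may depend on $H$ in any way.

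For $0\le\kappa<d/2$ and $M\ge1$, let $\calP(\kappa,M)$ be the class of models that satisfy the following conditions.
\begin{itemize}
\item[(A1)] $M^{-1}\le(1+|\omega|)^{2\nu_x+d}f_x(\omega)\le M$ for some unknown $\nu_x\in[M^{-1},M]$.
\item[(A2)] $\gamma(\omega)^2/\{1-\gamma(\omega)^2\}\le M(1+|\omega|)^{-2\kappa}$.
\item[(A3)] $M^{-1}\le p\le M$ and the conditional variance of $e_i$ is at most $M$. If $\kappa>0$, then $e_i=0$.
\item[(A4)] $|\beta_x|\le M$, the conditional variance of $\varepsilon_i$ is at most $M$, and $|Z|\le K$ on $\calD$ for a $\calC$-measurable variable $K$ with $\E K\le M$.
\end{itemize}
We refer to (A2) with $\kappa=0$ as \emph{overlap}. It allows the confounders to explain, say, 99\% of the variance of the treatment at every frequency.

By a \emph{Gaussian model} we mean the case studied by Guan et al.\ (2023). Here $(X,Z)$ is jointly stationary, centered and Gaussian, $\calC$ is generated by $Z$, $p\equiv1$, $e_i=0$, and $\varepsilon_i\sim\mathrm{Normal}(0,\sigma^2)$ with $\sigma>0$. Then $H=\E(X\mid\calC)$, and $\gamma$ is the modulus of the usual coherence. The bias is $\alpha=f_{zx}/f_x$, and the residual from regressing the surface $Y$ on $X$ has spectral density $f_{y|x}=(1-\gamma^2)f_z$. Hence
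\begin{equation}\label{e:identity}
|\alpha(\omega)|^2=\frac{\gamma(\omega)^2}{1-\gamma(\omega)^2}\cdot\frac{f_{y|x}(\omega)}{f_x(\omega)} .
\end{equation}
Condition (A2) bounds the first factor, and the second involves only observable fields. Overlap holds if the coherence is a constant below one, and also if it is continuous, below one and tends to zero. It therefore weakens both of the conditions on the coherence that Guan et al.\ discuss.

\subsection{Limits of unconfoundedness at high frequencies}

The condition $\alpha(\omega)\to0$ does not imply overlap. It identifies $\beta_x$, but it is too weak for inference, even if coverage is required only asymptotically and one model at a time.

\begin{proposition}\label{p:alpha}
Fix $f_x$, $\sigma$, a Mat\'ern spectral density $f_0$ and $\eta<1/2$. No sequence of intervals has both of the following properties.
\begin{itemize}
\item[(i)] The limit inferior of its coverage is at least $1-\eta$ in each Gaussian model with $\alpha(\omega)\to0$.
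\item[(ii)] Its length tends to zero in probability in each Gaussian model that has $\alpha=0$ and $f_z=f_0$ outside a bounded set of frequencies.
\end{itemize}
\end{proposition}

The proof is in Supplemental Section \ref{s:app:lower}. Corollary \ref{c:free} below shows that the two properties become compatible, for $f_0$ smoother than $f_x$, if the condition $\alpha(\omega)\to0$ in (i) is replaced by overlap.

\section{Continuous-space inference}\label{s:inference}

\subsection{Local contrasts}\label{s:contrasts}

A global Fourier transform does not separate scales when the sampling density is unknown, so we use local Fourier coefficients that are calibrated to remove polynomial trends. Assign each observation at random to one of four subsamples. At level $j$, divide $\calD$ into $N=2^{jd}$ cubes $Q_m=s_m^0+h[0,1)^d$ of side $h=2^{-j}$, and put $\bar n=n/(4N)$. We use levels $j_0\le j\le J$, where $j_0$ is a constant and $J$ is the largest level with $N\le n/\log^2n$.

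In the cube $Q_m$, let $t=(s-s_m^0)/h$ be the local coordinate and $t^1$ its first component. Let $\mu(t)$ be the vector of monomials of degree less than $q=\lceil M\rceil+d$, and define
\[
\phi(t)=(\cos t^1,\sin t^1)^T,\qquad \phi^\perp(t)=(-\sin t^1,\cos t^1)^T,\qquad a(t)=\phi^\perp(t)\otimes\mu(t).
\]
The entries of $a$ are linearly independent, so $\int_{[0,1]^d}aa^T$ has smallest eigenvalue $a_0>0$. Summing over the points of one subsample in the cube, let
\[
\hat\Phi=\frac1{\bar n}\sum_ia(t_i)a(t_i)^T,\qquad \hat\Psi=\frac1{\bar n}\sum_i\phi(t_i)\otimes\mu(t_i),\qquad
\psi_i=\phi(t_i)-\phi^\perp(t_i)a(t_i)^T\hat\Phi^{-1}\hat\Psi .
\]
Call the cube good if it has at most $2M\bar n$ points and the smallest eigenvalue of $\hat\Phi$ is at least $a_0/(2M)$. Otherwise set its weights $\psi_i$ to zero. On a good cube, direct substitution gives
\begin{equation}\label{e:weights}
\sum_i\psi_i\otimes\mu(t_i)=0\qquad\text{and}\qquad\phi(t_i)^T\psi_i=1\ \text{ for every }i.
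\end{equation}
The first identity removes polynomials. The second will ensure that all individuals count equally when effects are heterogeneous.

The contrasts of the cube are $\bar n^{-1}\sum_i\psi_iX_i$ and $\bar n^{-1}\sum_i\psi_iY_i$. We stack them over cubes into $\hat x,\hat y\in\mathbb{R}^{2N}$. On this space we write $\langle v,w\rangle=v^Tw/N$ and $\|v\|^2=\langle v,v\rangle$, and we keep $|\cdot|$ for the Euclidean norm.

\subsection{An adaptive interval}\label{s:interval}

Given contrasts $(\hat x,\hat y)$ and $(\hat x',\hat y')$ from two different subsamples, define
\[
\hat s_j=\langle\hat x,\hat x'\rangle_+^{1/2},\qquad
\hat r_j(b)=\langle\hat y-b\hat x,\hat y'-b\hat x'\rangle_+^{1/2},\qquad
\hat r_j=\min_{|b|\le M}\hat r_j(b),
\]
and let $\hat\beta_j$ be $\langle\hat x,\hat y'\rangle/\hat s_j^2$ truncated to $[-M,M]$. The ratio $\hat r_j^2/\hat s_j^2$ is a sample version of $f_{y|x}/f_x$ in (\ref{e:identity}). Cross-products remove the individual-level noise without modeling it. The relevant noise levels are
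\[
\ell_j=n^{-1/2}h^{-d/4},\qquad\lambda_j=n^{-1/2}h^{-\max(\kappa,d/4)} .
\]

We move to finer scales until no residual spatial signal is detected. Using subsamples 1 and 2, let $\hat\jmath$ be the first level with $\hat r_j\le A\lambda_j$, or $J$ if there is none. Using subsamples 3 and 4 at level $j=\hat\jmath$, report
\begin{equation}\label{e:interval}
I_n=[-M,M]\cap\Big[\hat\beta_j\pm A\,h^\kappa\,\frac{\hat r_j+\lambda_j}{\hat s_j}\Big].
\end{equation}
If $\hat s_j=0$, or if $n$ is below a constant $n_0$, report $[-M,M]$.

To describe the length, let $\osc_m(V)$ be the uniform distance on $Q_m$ from a surface $V$ to the polynomials of degree less than $q$, and let $\Omega_j(V)^2=N^{-1}\sum_m\osc_m(V)^2$. We say that $Z$ has \emph{smoothness} $\nu_z\in(0,M]$ if $\E\,\Omega_j(Z)\le Mh^{\nu_z}$ for all $j$. For large $M$ this includes a surface with H\"older exponent $\nu_z$ and, by Lemma \ref{l:gauss}, a Mat\'ern field with smoothness $\nu_z$. Put
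\[
\Delta=\nu_z-\nu_x+\kappa,\qquad L_n=n^{-\Delta/\{2\nu_z+\max(2\kappa,\,d/2)\}} .
\]

\begin{theorem}\label{t:upper}
Let $0\le\kappa<d/2$, $M\ge1$ and $\eta\in(0,1)$. There are constants $A$, $j_0$, $n_0$ and $C$, depending only on $(d,\kappa,M,\eta)$, such that the following hold for every $n\ge2$ and every model in $\calP(\kappa,M)$.
\begin{itemize}
\item[(a)] $I_n$ contains $\beta_x$ with probability at least $1-\eta$.
\item[(b)] If $Z$ has smoothness $\nu_z$ and $\Delta>0$, then with probability at least $1-\eta$
\[
|I_n|\le C\big\{L_n+(n^{-1}\log^2n)^{\Delta/d}\big\}.
\]
The second term is $o(L_n)$ when $\nu_z>d/4$.
\end{itemize}
\end{theorem}

The proof is in Supplemental Section \ref{s:app:upper}. The interval uses neither $\nu_x$ nor $\nu_z$. Smoothness of the confounder affects its length but not its coverage. Under overlap, the constant $M$ can be dispensed with at an arbitrarily small cost.

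\begin{corollary}\label{c:free}
Let $c_n\to\infty$. There is a single sequence of intervals such that, for every $M$ and uniformly over $\calP(0,M)$, the coverage tends to one. Whenever the hypotheses of Theorem \ref{t:upper}(b) hold, its bound holds with $c_n$ in place of $C$, with probability tending to one.
\end{corollary}

To see this, apply Theorem \ref{t:upper} with $M_n\to\infty$ and $\eta=1/M_n$, where $M_n$ grows so slowly that $C\le c_n$ eventually. The classes $\calP(0,M)$ increase with $M$, and $\Omega_j$ decreases with $q$.

\subsection{Optimality}\label{s:optimal}

The next result bounds the length at each fixed model, including models with no confounding at all. It applies even to a procedure that knows $f_x$ and $\sigma$ and observes the entire treatment surface.

\begin{theorem}\label{t:lower}
Let $M\ge4$ and $\eta<1/3$. Fix a Gaussian model $P\in\calP(\kappa,M/4)$ with $f_z(\omega)\asymp(1+|\omega|)^{-2\nu_z-d}$. Let $\tilde I_n$ be any interval with coverage at least $1-\eta$ over the Gaussian models in $\calP(\kappa,M)$ that have the same $f_x$ and $\sigma$. There is $c>0$, not depending on $n$ or $\tilde I_n$, with the following properties.
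\begin{itemize}
\item[(a)] If $\Delta\le0$, then $P(|\tilde I_n|\ge c)\ge1-2\eta$.
\item[(b)] If $\Delta>0$, $\nu_z\ge d/4$, and either $\kappa<\nu_x$ or $\kappa\ge d/4$, then $P(|\tilde I_n|\ge cL_n)\ge1-3\eta$.
\end{itemize}
\end{theorem}

The proof is in Supplemental Section \ref{s:app:lower}. The last condition in (b) holds whenever $\kappa=0$ or $\nu_x\ge d/4$.

Together, the two theorems show that a valid interval can shrink if and only if $\kappa>\nu_x-\nu_z$. Under overlap alone the criterion is that the confounder is smoother than the treatment. In a Gaussian model with overlap we have $f_{y|x}\asymp f_z$, so this criterion is a property of the observable fields. As $\kappa$ increases to $d/2$, it approaches the threshold $\nu_x<\nu_z+d/2$ of Datta and Stein (2025). When $\nu_z>d/4$ and (b) applies, the optimal length is exactly of order $L_n$, with no logarithmic loss. For example, with $d=2$, $\nu_x=1/2$ and $\nu_z=3/2$, it is $n^{-1/4}$ under overlap and $n^{-3/8}$ for $\kappa=1/2$.

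\section{Discrete-space inference}\label{s:discrete}

For areal data the same idea gives an interval with no unspecified constants. Consider $n$ regions that form a connected graph. As in Guan et al.\ (2023), transform the data by the eigenvectors of the graph Laplacian, ordered by eigenvalue. Discarding the constant eigenvector removes the intercept and leaves
\[
Y_k^*=\beta_xX_k^*+Z_k^*,\qquad k=2,\dots,n,
\]
where $Z_k^*$ now includes the independent error. We assume that the pairs $(X_k^*,Z_k^*)$ are independent, centered and Gaussian, with arbitrary positive variances and with $|\mathrm{Cor}(X_k^*,Z_k^*)|\le\rho_k$ for given $\rho_k<1$. This includes the bivariate conditionally autoregressive models of Guan et al.

A band $B$ is a nonempty set of consecutive indices. Let $\hat F_B$ be the empirical distribution function of the ratios $Y_k^*/X_k^*$ for $k\in B$. Put $\rho_B=\max_{k\in B}\rho_k$ and $u_B=\{\log(n^2/\eta)/(2|B|)\}^{1/2}$, and define
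\[
I^*=\Big\{b:\ \big|\hat F_B(b)-\tfrac12\big|\le\frac{\arcsin\rho_B}{\pi}+u_B\ \text{ for every band }B\Big\}.
\]
This is an interval because each $\hat F_B$ is monotone. It combines a sign-test sensitivity analysis (Rosenbaum, 2002) with a multiscale scan (D\"umbgen and Johns, 2004). To describe its length, let $r_k=\mathrm{sd}(Z_k^*)/\mathrm{sd}(X_k^*)$, $r_B=\max_{k\in B}r_k$ and $L^*=\min_Br_B(\rho_B+|B|^{-1/2})$.

\begin{theorem}\label{t:areal}
In the model of this section the following hold.
\begin{itemize}
\item[(a)] $I^*$ contains $\beta_x$ with probability at least $1-\eta$.
\item[(b)] With probability at least $1-\eta$, $|I^*|\le2r_B(\rho_B+\tan\vartheta_B)$ for every band with $\vartheta_B=\arcsin\rho_B+2\pi u_B<\pi/2$.
\item[(c)] Suppose that the true correlations are zero, and that every nonempty sublevel set of $(r_k)$ and of $(\rho_k)$ is a band. Then any interval with coverage $1-\eta$ over the whole model has length at least $c_\eta L^*/\sqrt{\log n}$ with probability at least $1-3\eta$.
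\end{itemize}
\end{theorem}

The proof is in Supplemental Section \ref{s:app:areal}. The condition in (c) allows monotone and U-shaped sequences. If the $\rho_k$ are bounded away from one and the band that attains $L^*$ has at least a large multiple of $\log n$ elements, then (b) gives $|I^*|\le CL^*\sqrt{\log n}$. This matches (c) to within a factor of order $\log n$.

\section{Nonlinear effects and non-Gaussian responses}\label{s:nonlinear}

We return to continuous space and replace (\ref{e:model}) by $Y(s)=g\{X(s),s\}$, where $g(x,s)$ is the mean potential outcome at $s$. The function $g$ is $\calC$-measurable and continuously differentiable in $x$, and it need only be measurable in $s$. The target is the average derivative effect in the sampled population,
\[
\theta=\int_\calD\partial_xg\{X(s),s\}\,p(s)\,ds .
\]
We keep (A1)--(A3) with $\kappa=0$, and replace (A4) by a growth bound.
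\begin{itemize}
\item[(A4$'$)] For a $\calC$-measurable $K$ with $\E K\le M$, we have $|g(x,s)|+|\partial_xg(x,s)|\le Ke^{M|x|}$, and the conditional variance of $\varepsilon_i$ is at most $Ke^{M|X(s_i)|}$.
\end{itemize}
This covers logistic, Poisson and negative binomial regression with a Gaussian spatial confounder, and the link need not be known.

At level $j$, call the cubes of level $\lfloor j/2\rfloor$ blocks. Let $\mathcal B_j$ be the set of functions that are constant on blocks and bounded by a constant $\Lambda$. Such a function multiplies a contrast vector cube by cube. From subsample 1, compute a local slope $\tilde b_j$ that minimizes $\|\hat y-b\hat x\|$ over $\mathcal B_j$. From subsample 2, compute $\hat\theta_j=(4/n)\sum_i\tilde b_j(s_i)$, truncated to $[-\Lambda,\Lambda]$. From subsamples 3 and 4, form
\[
I_n^\theta=[-\Lambda,\Lambda]\cap\bigcap_{j=j_0}^J\Big[\hat\theta_j\pm A\Big\{\frac{\hat r_j(\tilde b_j)+\ell_j\log n}{\hat s_j}+jh^{d/4}\Big\}\Big].
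\]
Levels with $\hat s_j=0$ are omitted, and for $n<n_0$ we report $[-\Lambda,\Lambda]$.

\begin{theorem}\label{t:nonlinear}
There are constants $A$, $\Lambda$, $j_0$ and $n_0$, depending only on $(d,M,\eta)$, such that the following hold under (A1)--(A3) with $\kappa=0$ and (A4$'$).
\begin{itemize}
\item[(a)] For every $n$, $I_n^\theta$ contains $\theta$ with probability at least $1-\eta$.
\item[(b)] Suppose also that $e_i=0$ and $g(x,s)=G\{x,Z(s)\}$, where $G$ is infinitely differentiable. Suppose that $Z$ is a vector field whose paths lie in $C^\nu(\calD)$ for all $\nu<\nu_z$, where $\nu_z>\nu_x$. Put $\Delta_0=\min(\nu_z-\nu_x,\,\nu_x/2,\,1/2,\,d/4)$ and $\bar\nu=\max(\nu_x,d/4)$. Then for every $\Delta_1\in(0,\Delta_0)$,
\[
\liminf_{n\to\infty}P\big\{|I_n^\theta|\le n^{-2\Delta_1/(4\bar\nu+4\Delta_1+d)}\big\}\ge1-\eta .
\]
\end{itemize}
\end{theorem}

The proof is in Supplemental Section \ref{s:app:nonlinear}. If $\nu_x\ge d/4$ and $\Delta_0=\nu_z-\nu_x$, the exponent in (b) can be taken arbitrarily close to that of $L_n$ with $\kappa=0$. By Theorem \ref{t:lower}, protection against arbitrary nonlinearity and heterogeneity then costs nothing in the exponent.

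\section{Discussion}\label{s:disc}

A condition on the bias $\alpha$ and a condition on the coherence $\gamma$ look similar, but they have different consequences. Knowing that $\alpha$ tends to zero gives no valid shrinking interval. Knowing that $\gamma$ stays away from one lets the data choose the scale of adjustment and bound the bias that remains. Overlap is itself untestable. Huang (2026) observes that a constant can always be moved between $\beta_x$ and $\alpha$. When the residual is smoother than the treatment, (\ref{e:identity}) shows that a bias with a nonzero limit requires a confounder whose fine-scale variation is an almost exact copy of the treatment's. Overlap is the judgment that no such variable exists.

The results have limits. The treatment is Gaussian and there is no interference. The constants in Sections \ref{s:inference} and \ref{s:nonlinear} are not optimized, and we have not studied the intervals numerically. We have not determined the optimal rate when $\nu_z\le d/4$, when $\nu_x\le\kappa<d/4$, or for nonlinear effects outside the range noted after Theorem \ref{t:nonlinear}.

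\section*{References}
\begingroup\small\parindent=0pt\parskip=2pt

Angrist, J. D. and Krueger, A. B. (1995) Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econ. Statist.}, 13, 225--235.

Armstrong, T. B. and Koles\'ar, M. (2018) Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.

Bellec, P. C. and Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 1864--1903.

Burman, A., Ogburn, E. L. and Datta, A. (2025) Robust spatial confounding adjustment via basis voting. arXiv:2510.22464.

Cinelli, C. and Hazlett, C. (2020) Making sense of sensitivity: extending omitted variable bias. \emph{J. R. Statist. Soc.} B, 82, 39--67.

Datta, A. and Stein, M. L. (2025) Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

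D\"umbgen, L. and Johns, R. B. (2004) Confidence bands for isotonic median curves using sign tests. \emph{J. Comput. Graph. Statist.}, 13, 519--533.

Gilbert, B., Ogburn, E. L. and Datta, A. (2025) Consistency of common spatial estimators under spatial confounding. \emph{Biometrika}; arXiv:2308.12181.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023) Spectral adjustment for spatial confounding. \emph{Biometrika}, 110, 699--719; arXiv:2012.11767.

Hairer, M. and Pillai, N. S. (2013) Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Ann. Probab.}, 41, 2544--2598.

Huang, X. (2026) The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Keller, J. P. and Szpiro, A. A. (2020) Selecting a scale for spatial confounding adjustment. \emph{J. R. Statist. Soc.} A, 183, 1121--1143.

Li, K.-C. (1989) Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1001--1008.

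Low, M. G. (1997) On nonparametric confidence intervals. \emph{Ann. Statist.}, 25, 2547--2554.

Paciorek, C. J. (2010) The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statist. Sci.}, 25, 107--125.

Pan, S. (2026) Identifiability and partial identification under spatial confounding in additive risk models. arXiv:2611.16994.

Robins, J. and van der Vaart, A. (2006) Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 229--253.

Rosenbaum, P. R. (2002) \emph{Observational Studies}, 2nd edn. Springer.

Tang, T., Li, X. and Li, B. (2026) Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

Wiecha, N., Hoppin, J. A. and Reich, B. J. (2025) Two-stage estimators for spatial confounding with point-referenced data. arXiv:2404.09358.

Woodward, S. M., Tec, M. and Dominici, F. (2024) An instrumental variables-like framework to unite spatial confounding methods. arXiv:2411.10381.

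\endgroup

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplementary materials}\end{center}

\section{Preliminary bounds}\label{s:app:prelim}

We write $\nu=\nu_x$, take $n\ge n_0$ and $j\le J$, and often drop the subscript $j$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(d,\kappa,M,\eta)$. A statement holds \emph{with high probability} if its failure probability can be made any fixed fraction of $\eta$ by adjusting these constants and enlarging $j_0$ and $n_0$. The letter $\zeta$ denotes a nonnegative variable with $\E(\zeta^2\mid\calF)\le C$, which may change from line to line.

\subsection{Gaussian fields}

\begin{lemma}\label{l:gauss}
Let $V$ be a continuous centered stationary Gaussian field with spectral density at most $C(1+|\omega|)^{-2\nu'-d}$, where $M^{-1}\le\nu'\le q-d/2$.
\begin{itemize}
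\item[(i)] $\E\sup_\calD|V|\le C$ and $\E\,\Omega_j(V)^2\le Ch^{2\nu'}$.
\item[(ii)] $\sum_m\osc_m(\varphi)^2\le Ch^{2\nu'}$ for all $\varphi$ in the unit ball of the reproducing kernel Hilbert space (RKHS) of $V$.
\item[(iii)] With high probability, $\Omega_j(V)\le Ch^{\nu'}$ and $\max_m\osc_m(V)\le Cjh^{\nu'}$ for all $j\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
The field $h^{-\nu'}V(h\,\cdot)$ has spectral density at most $C|\omega|^{-2\nu'-d}$. Split it into $V_0$, with frequencies $|\omega|\le1$, and the remainder $V_1$. By Taylor's theorem, its distance on a unit cube from the polynomials of degree less than $q$ is at most $C\sum\sup|V'|$. Here $V'$ runs over $V_1$ and the partial derivatives of $V_0$ of order $q$. Since $2q\ge2\nu'+d$, each $V'$ has spectral density at most $C(1+|\omega|)^{-2\nu'-d}$. Dudley's entropy bound gives $\E\sup|V'|^2\le C$ on a unit cube, and likewise for $V$. This proves (i).

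A function in the unit ball satisfies $\int|\hat\varphi|^2|\omega|^{2\nu'+d}\le C$, and this integral is unchanged by the rescaling. The same splitting therefore gives functions $\varphi'$ with norm at most $C$ in the Sobolev space $H^{\nu'+d/2}$. The Sobolev embedding, summed over unit cubes, gives $\sum_{\text{cubes}}\sup|\varphi'|^2\le C$. This proves (ii).

Both $\Omega_j$ and $\osc_m$ are seminorms. By (ii) and Borell's inequality, they exceed their means by $th^{\nu'}$ with probability at most $e^{-ct^2N}$ and $e^{-ct^2}$, respectively. Take $t=C$ in the first bound and $t=Cj$ in the second, and sum over $j$ and $m$.
\end{proof}

The lemma applies to $X$ and $U$ with $\nu'=\nu$, and by (A2) to $H$ with $\nu'=\nu+\kappa$.

\subsection{Sampling error}

In this subsection everything is conditional on $\calF$. Let $V$ be a bounded surface observed with centered noise of variance at most $\sigma^2$, and let $\hat v$ be its contrast vector from one subsample.

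\begin{lemma}\label{l:mean}
There is a $\calC$-measurable function $\bar\psi:\calD\to\mathbb{R}^2$, not depending on $V$, with $|\bar\psi|\le C$ and
\[
\varpi(s):=\phi(t)^T\bar\psi(s)\in[1-C/n,\,1],
\]
such that the following holds. The $\hat v_m$ are independent with means $v_m=N\int_{Q_m}\bar\psi Vp$, and
\[
|v_m|\le C\,\osc_m(V),\qquad\E|\hat v_m-v_m|^2\le C\{\sigma^2+\osc_m(V)^2\}N/n .
\]
\end{lemma}

\begin{proof}
Independence follows from the Poisson design. In local coordinates the subsample has intensity $\bar np$. The smallest eigenvalue of $\E\hat\Phi$ is at least $a_0/M$, and the expected count is at most $M\bar n$. By Bernstein's inequality for Poisson sums, the cube is good with probability at least $1-Ce^{-c\bar n}\ge1-C/n$. This remains true when one point is added. The weights always satisfy $|\psi_i|\le C$.

Let $\bar\psi(s)$ be the expected weight of a point added at $s$. It depends on $\calF$ only through $p$. Mecke's formula gives the expression for $v_m$. By the second identity in (\ref{e:weights}), $\varpi(s)$ is the probability that the cube is good after the point is added.

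Put $o=\osc_m(V)$. By the first identity in (\ref{e:weights}) we may subtract a polynomial and assume $|V|\le o$ on $Q_m$. The noise-free contrast is then bounded by $Co$, and so is $v_m$. The noise contributes at most $C\sigma^2/\bar n$ to the variance.

For the remaining variance, let $\psi^0$ be the weight function with $\hat\Phi$ and $\hat\Psi$ replaced by their means. The Poisson sum $\bar n^{-1}\sum_i\psi^0(t_i)V(s_i)$ has variance at most $Co^2/\bar n$. On a good cube it differs from the noise-free contrast by at most $Co(|\hat\Phi-\E\hat\Phi|+|\hat\Psi-\E\hat\Psi|)$. Otherwise, an event of probability at most $Ce^{-c\bar n}$, it differs by at most $Co/\bar n$ times the count. The difference therefore has second moment at most $Co^2/\bar n$.
\end{proof}

From now on $x$, $y$, $z$ and $u$ denote the mean contrast vectors of $X$, $Y$, $Z$ and $U$. By Lemma \ref{l:mean}, $\|v\|\le C\Omega_j(V)$. Let $\sigma_v$ be any upper bound on $\sigma+\max_m\osc_m(V)$.

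\begin{lemma}\label{l:cross}
For contrasts from two different subsamples,
\begin{align}
|\langle\hat v,\hat w'\rangle-\langle v,w\rangle|&\le\zeta\big(\sigma_w\|v\|n^{-1/2}+\sigma_v\|w\|n^{-1/2}+\sigma_v\sigma_w\ell^2\big),\label{e:cross}\\
\big|\langle\hat v,\hat v'\rangle_+^{1/2}-\|v\|\big|&\le\zeta\sigma_v\ell .\label{e:norm}
\end{align}
If $\sigma_x,\sigma_y\le C$, then also $\sup_{|b|\le M}\big|\hat r(b)-\|y-bx\|\big|\le\zeta\ell$.
\end{lemma}

\begin{proof}
The error $\hat v-v$ is centered with covariance at most $C\sigma_v^2(N/n)I$, and it is independent of $\hat w'-w$. Hence
\[
\E\langle\hat v-v,w\rangle^2\le C\sigma_v^2\|w\|^2/n,\qquad\E\langle\hat v-v,\hat w'-w\rangle^2\le C\sigma_v^2\sigma_w^2N/n^2 .
\]
Since $N/n^2=\ell^4$, this gives (\ref{e:cross}). For nonnegative numbers, $|s^2-t^2|\le c_1t+c_2^2$ implies $|s-t|\le c_1+c_2$. With $n^{-1/2}\le\ell$, this gives (\ref{e:norm}).

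For the last claim, apply the first moment bound to an orthonormal basis of the span of $x$ and $y$. Apply the second to the four pairs of errors in $(\hat x,\hat y)$ and $(\hat x',\hat y')$. This yields (\ref{e:cross}) for $v=w=y-bx$ with a single $\zeta$ for all $|b|\le M$, and we conclude as before.
\end{proof}

\subsection{The unconfounded part of the treatment}

Fix a smooth function $\chi$ that equals one on $[0,1]^d$ and vanishes outside $[-1,2]^d$. Put $\phi_m(s)=\chi(t)\phi(t)$ with $t=(s-s_m^0)/h$.

\begin{lemma}\label{l:bumps}
There is $c_0>0$ such that, with $\tau=c_0h^\nu$ and on an enlarged probability space,
\[
X=X^0+\tau\sum_m\xi_m^T\phi_m ,
\]
where $\xi=(\xi_m)$ is standard normal in $\mathbb{R}^{2N}$ and independent of $(\calC,X^0)$.
\end{lemma}

\begin{proof}
By (A1) and (A2), the spectral density of $U$ is at least $c(1+|\omega|)^{-2\nu-d}$. Its RKHS norm is therefore at most a constant times the $H^{\nu+d/2}$ norm. The supports of the $\phi_m$ have bounded overlap, so $\|\sum_mb_m^T\phi_m\|_{H^l}^2\le Ch^{d-2l}|b|^2$ for $l=0$ and $l=q$. By interpolation this also holds for $l=\nu+d/2$. Thus, for small $c_0$, the RKHS Gram matrix $\Sigma$ of the $2N$ components of the $\tau\phi_m$ satisfies $\Sigma\preceq I$.

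Let $\xi'$ be the corresponding vector of linear functionals of $U$, so that $\mathrm{Cov}(\xi')=\Sigma$ and $\mathrm{Cov}\{\xi_m',U(s)\}=\tau\phi_m(s)$. Obtain $\xi$ by adding an independent $\mathrm{Normal}(0,I-\Sigma)$ vector. Then $\xi$ and $U-\tau\sum_m\xi_m^T\phi_m$ are jointly Gaussian and uncorrelated, and the pair is independent of $\calC$.
\end{proof}

For a Lipschitz map $F:\mathbb{R}^{2N}\to\mathbb{R}^{2N}$, put $S(F)=\langle\xi,F(\xi)\rangle-N^{-1}\dv F(\xi)$. Theorem 2.1 of Bellec and Zhang (2021) states that $\E(\xi^TF-\dv F)^2=\E|F|^2+\E\,\mathrm{tr}\{(\nabla F)^2\}$. Hence
\begin{equation}\label{e:stein}
\E\,S(F)^2\le N^{-1}\E\|F\|^2+N^{-2}\E|\nabla F|_{\rm F}^2 ,
\end{equation}
where $|\cdot|_{\rm F}$ is the Frobenius norm. We apply this conditionally on $(\calC,X^0)$.

As a function of $\xi$, the vector $x$ has Jacobian blocks $\partial x_m/\partial\xi_{m'}=\tau N\int_{Q_m}\bar\psi\phi_{m'}^Tp$. They are bounded by $C\tau$ and vanish unless $Q_m$ and $Q_{m'}$ coincide or touch. The diagonal block has trace $\tau N\int_{Q_m}\varpi p$. For a union of cubes $B$, let $x^B$ be $x$ with the entries outside $B$ set to zero. Since $\E\|x\|^2\le Ch^{2\nu}$, any partition of $\calD$ into such sets satisfies
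\begin{equation}\label{e:divx}
N^{-1}\dv x^B=\tau\int_B\varpi p,\qquad\sum_B\E\,S(x^B)^2\le Ch^{2\nu}/N .
\end{equation}

The next lemma is the version of (\ref{e:identity}) for a single realization and an arbitrary confounder.

\begin{lemma}\label{l:key}
With high probability, for all $j_0\le j\le J$,
\[
\text{(i) }\ ch^\nu\le\|x\|\le Ch^\nu,\qquad
\text{(ii) }\ \|z\|\le C\inf_{b\in\mathbb{R}}\|y-bx\|,\qquad
\text{(iii) }\ |\langle x,z\rangle|\le Ch^{\nu+\kappa}\|z\| .
\]
Part (i) does not use the response model.
\end{lemma}

\begin{proof}
The upper bound in (i) follows from Lemma \ref{l:gauss}(iii). By (\ref{e:divx}), $\langle\xi,x\rangle=\tau\int\varpi p+S(x)$ with $\E S(x)^2\le C\tau^2/N$. Since $z$ is $\calC$-measurable, $\langle\xi,z\rangle$ is $\mathrm{Normal}(0,\|z\|^2/N)$ given $\calC$. Also $\|\xi\|^2$ has mean $2$ and variance $4/N$. By Chebyshev's inequality,
\[
\|\xi\|\le2,\qquad\langle\xi,x\rangle\ge\tau/2,\qquad|\langle\xi,z\rangle|\le N^{-1/4}\|z\|,
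\]
except with probability $CN^{-1/2}$. The sum of these probabilities over $j\ge j_0$ is small when $j_0$ is large. The first two inequalities give $\|x\|\ge\tau/4$, which completes (i).

For (ii), let $w=y-bx=z+(\beta_x-b)x$. Taking the inner product with $\xi$ gives
\[
|\beta_x-b|\,\tau/2\le2\|w\|+N^{-1/4}\|z\| .
\]
Therefore $\|z\|\le\|w\|+|\beta_x-b|\,\|x\|\le C\|w\|+CN^{-1/4}\|z\|$. For large $j_0$ the last term is at most $\|z\|/2$.

For (iii), $x-u$ is the mean contrast vector of $H$, so $\|x-u\|\le Ch^{\nu+\kappa}$ by Lemma \ref{l:gauss}(iii). Given $\calC$, $\langle u,z\rangle$ is a linear functional of $U$. Its standard deviation is its supremum over the RKHS unit ball, which is at most $Ch^\nu N^{-1/2}\|z\|$ by Lemma \ref{l:gauss}(ii). Hence $|\langle u,z\rangle|\le h^{\nu+\kappa}\|z\|$ except with probability $Ch^{d-2\kappa}$. This is summable over $j$ because $\kappa<d/2$.
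\end{proof}

\section{Proof of Theorem \ref{t:upper}}\label{s:app:upper}

We work on the $\calF$-measurable event on which the conclusions of Lemmas \ref{l:gauss}(iii) and \ref{l:key} hold and $|X|,|Z|\le C$ on $\calD$. It has high probability. On it we may take $\sigma_y=\sigma_z=C$, where $Z$ is regarded as observed with noise $\varepsilon_i-\beta_xe_i$. We take $\sigma_x=C$ if $\kappa=0$, and $\sigma_x=Cjh^\nu$ if $\kappa>0$. Lemmas \ref{l:cross} and \ref{l:key}(ii) give, for each level and each pair of subsamples,
\begin{equation}\label{e:rhat}
\hat r\le\|z\|+\zeta\ell,\qquad\|z\|\le C(\hat r+\zeta\ell),\qquad\big|\hat s-\|x\|\big|\le\zeta\sigma_x\ell .
\end{equation}
Note that $\ell\le\lambda$ and $n^{-1/2}\le h^\kappa\lambda$.

\subsection{Coverage}

Given $\calF$, the level $\hat\jmath$ is independent of subsamples 3 and 4. So with high probability the variables $\zeta$ for these subsamples at level $\hat\jmath$ are at most $C$. Choose $c_1$ so small that $\sigma_x\ell\le c_1h^\nu$ then implies $|\hat s-\|x\||\le\|x\|/2$. There are two cases.

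\emph{Case 1: $\sigma_x\ell\le c_1h^\nu$.} This always holds if $\kappa>0$ and $n_0$ is large, because $j\ell\le Cn^{-1/4}\log n$. Here $\hat s\asymp h^\nu$. Put $\hat z'=\hat y'-\beta_x\hat x'$. Truncation can only reduce the error, so (\ref{e:cross}) and Lemma \ref{l:key}(iii) give
\[
\hat s^2|\hat\beta-\beta_x|\le|\langle\hat x,\hat z'\rangle|\le C\big(h^{\nu+\kappa}\|z\|+h^\nu n^{-1/2}+\sigma_xn^{-1/2}\|z\|+\sigma_x\ell^2\big).
\]
We claim that $\sigma_xn^{-1/2}\le Ch^{\nu+\kappa}$ and $\sigma_x\ell^2\le Ch^{\nu+\kappa}\lambda$. For $\kappa=0$ both follow from the case assumption. For $\kappa>0$ we use $j^2N\le Cn$, which gives $jn^{-1/2}\le Ch^{d/2}\le Ch^\kappa$ and $j\ell^2\le Cn^{-1/2}$. Thus
\[
|\hat\beta-\beta_x|\le Ch^\kappa(\|z\|+\lambda)/\hat s\le Ch^\kappa(\hat r+\lambda)/\hat s ,
\]
where the last step uses (\ref{e:rhat}). The interval covers $\beta_x$ once $A\ge C$.

\emph{Case 2: $\kappa=0$ and $\sigma_x\ell>c_1h^\nu$.} Now (\ref{e:rhat}) gives $\hat s\le C\ell=C\lambda$. The half-width in (\ref{e:interval}) is at least $A/C$, which exceeds $2M$ for large $A$. Then $I_n=[-M,M]$, which covers $\beta_x$. This proves (a).

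\subsection{Length}

Put $D_j=h^{\kappa-\nu}\lambda_j$. At level $\hat\jmath$ we have
\begin{equation}\label{e:length}
|I_n|\le C\big(h^{\kappa-\nu}\|z\|+D_{\hat\jmath}\big).
\end{equation}
In Case 1 this follows from (\ref{e:rhat}). In Case 2 it holds because $D_{\hat\jmath}\ge c$ and $|I_n|\le2M$.

Let $h_*=n^{-1/\{2\nu_z+\max(2\kappa,d/2)\}}$. Then $L_n=h_*^\Delta$, and $h^{\nu_z}\le\lambda_j$ exactly when $h\le h_*$. Let $j^*$ be the first level in $[j_0,J]$ with $h\le h_*$, or $J$ if there is none. By Markov's inequality, $\|z\|\le Ch^{\nu_z}$ at level $j^*$ with high probability. If $j^*<J$, then (\ref{e:rhat}) for subsamples 1 and 2 gives $\hat r_{j^*}\le C\lambda_{j^*}$ with high probability. Hence $\hat\jmath\le j^*$ for large $A$, and this is trivial if $j^*=J$.

If $\hat\jmath<j^*$, then the stopping rule was met at $\hat\jmath$. By (\ref{e:rhat}), $\|z\|\le C(A+\zeta_{\hat\jmath})\lambda_{\hat\jmath}$ at that level, where $\zeta_j$ refers to subsamples 1 and 2. Whether $\hat\jmath<j^*$ or $\hat\jmath=j^*$, (\ref{e:length}) now gives
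\[
|I_n|\le C2^{-j^*\Delta}+C\sum_{j\le j^*}(A+\zeta_j)D_j .
\]
The $D_j$ increase geometrically with ratio at least $2^{1/M}$. By Markov's inequality the sum is at most $CD_{j^*}$ with high probability. Finally,
\[
ch_*\le2^{-j^*}\le\max\big\{h_*,\,2(n^{-1}\log^2n)^{1/d}\big\}.
\]
The left inequality gives $D_{j^*}\le Ch_*^\Delta$, and the right inequality bounds $2^{-j^*\Delta}$. This proves (b) for $n\ge n_0$. For smaller $n$ it holds after enlarging $C$. \qed

\section{Lower bounds}\label{s:app:lower}

We use the following standard fact. Suppose that an interval has coverage $1-\eta$ under two laws whose effects differ by $\delta$ and whose total variation distance is $\epsilon$. Then under either law it contains both effects, and so has length at least $\delta$, with probability at least $1-2\eta-\epsilon$. By Pinsker's inequality it suffices to bound a Kullback--Leibler divergence. For an even function $T(\omega)$ with values in $[0,1]$, let $X_T$ be $X$ filtered by $T$.

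\subsection{Proof of Theorem \ref{t:lower}}

Here constants may also depend on $P$. Write $w=1+|\omega|$, and note that $f_{y|x}\ge cw^{-2\nu_z-d}$ by (A2). Consider the Gaussian model with
\[
\beta_x'=\beta_x-\delta,\qquad Z'=Z+\delta X_T+V,
\]
where $V$ is an independent stationary Gaussian field with spectral density $f_v$. Its response surface is $Y-\delta X_{1-T}+V$. By (\ref{e:identity}), its coherence satisfies
\[
\frac{\gamma'^2}{1-\gamma'^2}=\frac{|\alpha+\delta T|^2f_x}{f_{y|x}+f_v}.
\]
Since $P\in\calP(\kappa,M/4)$, the triangle inequality shows that (A2) holds with constant $M$ provided that
\begin{equation}\label{e:feasible}
4\delta^2T^2w^{2\kappa-2\nu-d}\le f_{y|x}+f_v .
\end{equation}
In each construction below $\delta\le c_2$ for a small constant $c_2$, and $Z'-Z$ has spectral density at most $Cc_2^2w^{-2\nu'-d}$ for some $\nu'>0$. Dudley's bound then shows that (A4) holds as well.

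For (a), take $\delta=c_2$, $T\equiv1$ and $f_v=0$. Condition (\ref{e:feasible}) holds because $\nu-\kappa\ge\nu_z$, and the data have the same law under both models.

For (b), put $W=1/h_*$ and $\delta=c_2W^{-\Delta}=c_2L_n$. For $w\le W$ the left side of (\ref{e:feasible}) is at most $4c_2^2w^{-2\nu_z-d}$, so the condition holds there. In bounding the divergence we reveal the locations and the original fields $X$ and $Z$, which can only increase it.

\emph{Case $\kappa\ge d/4$.} Take $T=1\{w\le W\}$ and $f_v=0$, so that (\ref{e:feasible}) holds everywhere. The conditional means of the responses differ by $\delta X_{1-T}(s_i)$. The divergence is
\[
\frac{n\delta^2}{2\sigma^2}\int_{w>W}f_x\le Cc_2^2\,nW^{-2\nu_z-2\kappa}=Cc_2^2 .
\]

\emph{Case $\kappa<\min(\nu,d/4)$.} Take $T\equiv1$ and $f_v=4\delta^2w^{2\kappa-2\nu-d}1\{w>W\}$, so that again (\ref{e:feasible}) holds everywhere. The conditional means agree. The conditional covariances are $\sigma^2I+\Sigma_v$ and $\sigma^2I$, where $\Sigma_v$ is the covariance matrix of the $V(s_i)$. Since $t-\log(1+t)\le t^2/2$ for $t\ge0$, the divergence of the first law from the second is at most $\E|\Sigma_v|_{\rm F}^2/(4\sigma^4)$. By the Poisson moment formula and Plancherel's theorem,
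\[
\E|\Sigma_v|_{\rm F}^2\le n\Big(\int f_v\Big)^2+(2\pi)^dn^2\int f_v^2\le Cc_2^4\big(nW^{-4\nu_z}+n^2W^{-4\nu_z-d}\big).
\]
Here $n=W^{2\nu_z+d/2}$ and $\nu_z\ge d/4$, so the right side is at most $Cc_2^4$.

In both cases a small $c_2$ makes the total variation distance at most $\eta$. \qed

\subsection{Proof of Proposition \ref{p:alpha}}

Suppose that $\tilde I_n$ has properties (i) and (ii). Let $Z_0$ be independent of $X$ with spectral density $f_0$. For cutoffs $w_1<w_2<\cdots$ tending to infinity, let $T_l=1\{|\omega|\le w_l\}$. For $k\le\infty$, let $P_k$ be the Gaussian model with
\[
\beta_x=\sum_{l\le k}2^{-l},\qquad Z=Z_0-\sum_{l\le k}2^{-l}X_{T_l},\qquad\text{so that}\qquad Y=Z_0+\sum_{l\le k}2^{-l}X_{1-T_l}.
\]
For finite $k$, both (i) and (ii) apply to $P_k$. The model $P_\infty$ has $\beta_x=1$ and $\alpha(\omega)\to0$.

We choose the cutoffs recursively. Given $w_1,\dots,w_k$, there is $n_k>n_{k-1}$ such that, with $P_k$-probability at least $1-\eta-1/k$, the interval $\tilde I_{n_k}$ contains $1-2^{-k}$ and is shorter than $2^{-k}$. It then misses $1$. Choose $w_{k+1}>w_k+1$ with $n_k\int_{|\omega|>w_{k+1}}f_x\le1/k$.

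The response surfaces under $P_k$ and $P_\infty$ differ by a field with variance at most $\int_{|\omega|>w_{k+1}}f_x$. The divergence between them at sample size $n_k$ is therefore at most $1/(2k\sigma^2)$. It follows that $\limsup_kP_\infty(1\in\tilde I_{n_k})\le\eta<1-\eta$, which contradicts (i). \qed

\section{Proof of Theorem \ref{t:areal}}\label{s:app:areal}

Let $\gamma_k=\mathrm{Cor}(X_k^*,Z_k^*)$. Regressing $Z_k^*$ on $X_k^*$ gives
\[
Y_k^*/X_k^*=\beta_x+r_k\Big(\gamma_k+\sqrt{1-\gamma_k^2}\;C_k\Big),
\]
where the $C_k$ are independent standard Cauchy variables. The ratio is at most $\beta_x$ with probability $1/2-\arcsin(\gamma_k)/\pi$. By Hoeffding's inequality, a given band excludes $\beta_x$ with probability at most $2e^{-2|B|u_B^2}=2\eta/n^2$. There are at most $n^2/2$ bands, which proves (a).

For (b), let $b_+=\beta_x+r_B(\rho_B+\tan\vartheta_B)$. For $k\in B$, the ratio is at most $b_+$ whenever $C_k\le\tan\vartheta_B$. This has probability $1/2+\arcsin(\rho_B)/\pi+2u_B$. By Hoeffding's inequality, the band $B$ excludes all $b\ge b_+$ except with probability $\eta/n^2$. The lower endpoint is symmetric, and a union bound completes the proof.

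For (c), let $\delta\le L^*/4$. Compare the true model with the one that has effect $\beta_x-\delta$ and confounder $Z_k^*+\min(\delta,\rho_kr_k)X_k^*$. Its correlations are at most $\rho_k$, and the divergence between the two laws is $\frac12\sum_k(\delta/r_k-\rho_k)_+^2$.

For an integer $l$, the indices with $2^l<r_k\le2^{l+1}$ that contribute to this sum lie in
\[
B_l=\{k:\ r_k\le2^{l+1},\ \rho_k\le\delta2^{-l}\}.
\]
If $B_l$ is nonempty then it is a band, so $L^*\le2\delta+2^{l+1}|B_l|^{-1/2}$. This gives $1\le|B_l|\le16\cdot4^l/L^{*2}$. Hence only those $l$ with $4^l\ge L^{*2}/16$ contribute, and each contributes at most $\delta^2\min(16/L^{*2},\,n4^{-l})$. The total is at most $C(\delta/L^*)^2\log n$. Taking $\delta=c_\eta L^*/\sqrt{\log n}$ makes the total variation distance at most $\eta$. \qed

\section{Proof of Theorem \ref{t:nonlinear}}\label{s:app:nonlinear}

Choose $C_1$ so that $K\le C_1$ and $\sup_\calD|X|\le C_1$ with high probability, and put $\Lambda=C_1e^{M(C_1+1)}$. Let $\chi_1$ be a smooth function that is the identity on $[-C_1,C_1]$, with $|\chi_1|\le C_1+1$ and $|\chi_1'|\le1$. Replacing $g(x,s)$ by $g\{\chi_1(x),s\}1\{K\le C_1\}$ changes neither $Y$ nor $\theta$ on this event. We may therefore assume that $|g|+|\partial_xg|\le\Lambda$ everywhere, and that the noise variances are at most $C$.

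\subsection{Coverage}

We first show that, with high probability, for all $j_0\le j\le J$ and all $b\in\mathcal B_j$,
\begin{equation}\label{e:certificate}
\Big|\theta-\int bp\Big|\le C\big(h^{-\nu}\|y-bx\|+jh^{d/4}\big).
\end{equation}
Given $(\calC,X^0)$, the vector $y$ is a function of $\xi$ with Jacobian blocks
\[
\partial y_m/\partial\xi_{m'}=\tau N\int_{Q_m}\partial_xg\{X(s),s\}\,\bar\psi\,\phi_{m'}^T\,p .
\]
These are bounded by $C\tau$ and vanish unless the cubes coincide or touch. Thus $y$ is $C\tau$-Lipschitz, $|\nabla y|_{\rm F}^2\le CN\tau^2$, and $N^{-1}\dv y=\tau\int(\partial_xg)\varpi p$. Let $b_B$ be the value of $b$ on block $B$. Combining this with (\ref{e:divx}) gives the identity
\begin{equation}\label{e:steinid}
\tau\int(\partial_xg-b)\,\varpi p=\langle\xi,y-bx\rangle-S(y)+\sum_Bb_BS(x^B).
\end{equation}

There are at most $N^{1/2}$ blocks. So (\ref{e:divx}) and the Cauchy--Schwarz inequality give $\E\{\sum_B|S(x^B)|\}^2\le Ch^{2\nu+d/2}$. Next let $y^0$ be the value of $y$ at $\xi=0$, so that $S(y)=\langle\xi,y^0\rangle+S(y-y^0)$. The first term is conditionally $\mathrm{Normal}(0,\|y^0\|^2/N)$. Since $\|y-y^0\|\le C\tau\|\xi\|$, the second has second moment at most $Ch^{2\nu}/N$ by (\ref{e:stein}).

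Now use Chebyshev's inequality and $\sum_jj^{-2}<\infty$. With high probability, for all $j_0\le j\le J$,
\[
\|\xi\|\le2,\qquad\sum_B|S(x^B)|\le Cjh^{\nu+d/4},\qquad|S(y)|\le CjN^{-1/2}(\|y^0\|+h^\nu).
\]
By Lemma \ref{l:key}(i) we also have $\|y^0\|\le\|y-bx\|+Ch^\nu$ for every $b\in\mathcal B_j$. Insert these bounds in (\ref{e:steinid}) and divide by $\tau$. Since $jN^{-1/2}\le C$, $N^{-1/2}\le h^{d/4}$ and $|1-\varpi|\le C/n\le Ch^{d/4}$, we obtain (\ref{e:certificate}).

The bound (\ref{e:certificate}) is uniform in $b$, so it applies to $\tilde b_j$. Given $\calF$ and subsample 1, we may apply (\ref{e:norm}) to $X$ and to $Y-\tilde b_jX$. Before truncation, $\hat\theta_j$ has conditional mean $\int\tilde b_jp$ and variance at most $C/n$. There are at most $C\log n$ levels. Hence, with high probability, at every level
\[
\|y-\tilde b_jx\|\le\hat r_j(\tilde b_j)+C\ell\log n,\qquad\hat s_j\le C(h^\nu+\ell\log n),\qquad\Big|\hat\theta_j-\int\tilde b_jp\Big|\le C\Big(\frac{\log n}{n}\Big)^{1/2}\le Ch^{d/4}.
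\]
If $h^\nu\ge\ell\log n$, then $h^{-\nu}\le C/\hat s_j$, and (\ref{e:certificate}) shows that the $j$th interval covers $\theta$ for large $A$. Otherwise its half-width is at least $A/C\ge2\Lambda$, and it covers $\theta$ because $|\theta|\le\Lambda$. This proves (a).

\subsection{Length}

It suffices to bound the width at one level. We work on the high-probability event above, intersected with that of Lemma \ref{l:key}(i). On it $Y=G(X,Z)$. Fix $\Delta_2\in(\Delta_1,\Delta_0)$, and take the level with $h\asymp n^{-2/(4\bar\nu+4\Delta_2+d)}$. Then $h^{-\bar\nu}\ell\asymp h^{\Delta_2}$. This level lies in $[j_0,J]$ for large $n$ because $4\bar\nu\ge d$.

Let $b^*\in\mathcal B_j$ equal $\partial_xG(X,Z)$ evaluated at a corner of each block, and put $V=Y-b^*X$. We claim that almost surely
\begin{equation}\label{e:linearize}
\max_m\osc_m(V)=O(h^{\nu+\Delta_2}).
\end{equation}
Take $\nu'<\nu$ and $\nu_z'<\nu_z$ close to $\nu$ and $\nu_z$. By (A1) and Kolmogorov's criterion, the paths of $X$ lie in $C^{\nu'}$. On a cube, $X$ and $Z$ differ from their Taylor polynomials $P_X$ and $P_Z$ by $O(h^{\nu'})$ and $O(h^{\nu_z'})$, uniformly over cubes. Therefore
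\[
V=G(P_X,P_Z)-b^*P_X+\{\partial_xG(P_X,P_Z)-b^*\}(X-P_X)+O(h^{2\nu'}+h^{\nu_z'}).
\]
The first two terms have bounded derivatives of order $q$, so they are within $O(h^q)$ of a polynomial of degree less than $q$. Blocks have side $O(h^{1/2})$, so the factor in braces is $O(h^{\min(\nu',1)/2})$. Since $q\ge\nu+1$ and $\Delta_2<\Delta_0$, this proves (\ref{e:linearize}).

Let $\hat v=\hat y-b^*\hat x$ in subsample 1, and let $\Pi$ be the orthogonal projection onto the span of the blockwise restrictions of $\hat x$. The definition of $\tilde b_j$ gives $\|\hat v-(\tilde b_j-b^*)\hat x\|\le\|\hat v\|$, and hence $\|(\tilde b_j-b^*)\hat x\|\le2\|\Pi\hat v\|$.

The noise-free part of $\hat v$ has norm $O(h^{\nu+\Delta_2})$ by (\ref{e:linearize}). Because $e_i=0$, the projection $\Pi$ is determined by $\calF$ and the locations. It has rank at most $N^{1/2}$. The noise part of $\hat v$ is conditionally centered with covariance at most $C(N/n)I$, so its projection has norm $O_P(\ell)$. Finally, Lemmas \ref{l:gauss} and \ref{l:mean} give $\|\hat x-x\|=O_P\{h^\nu(N/n)^{1/2}\}=O_P(h^{\nu-d/4}\ell)$. Thus
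\[
\|y-\tilde b_jx\|\le\|v\|+\|(\tilde b_j-b^*)\hat x\|+2\Lambda\|\hat x-x\|=O_P\big(h^{\nu+\Delta_2}+\ell+h^{\nu-d/4}\ell\big)=O_P(h^{\nu+\Delta_2}).
\]

By (\ref{e:norm}), $\hat r_j(\tilde b_j)=O_P(h^{\nu+\Delta_2})$. Since $\ell=o(h^\nu)$, we also have $\hat s_j\ge ch^\nu$ except with probability tending to zero. The half-width at this level is therefore $O_P(h^{\Delta_2}\log n)$. The function $t\mapsto2t/(4\bar\nu+4t+d)$ is increasing and $\Delta_2>\Delta_1$, so (b) follows. \qed

\end{document}
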